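# A hybrid algorithm of R-order 2+√2 for systems of nonlinear equations under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a hybrid Newton-projection algorithm for nonlinear equations with convex constraints. The whole sequence converges to a solution if the mapping is continuous and one solution satisfies Minty's inequality within a given distance of the feasible set. Suppose also that, near the limit, the Jacobian is Lipschitz continuous and a local error bound holds on the feasible set. Then an iteration eventually uses one Jacobian and $m\ge2$ function values, and the R-order is at least $\rho_m=\frac12\big(m+2+\sqrt{(m+2)^2-8}\big)$. For $m=2$ this is $2+\sqrt2$. With the same evaluations, the known orders are $1.5$ for Zheng's hybrid method and $3$ for the modified Levenberg-Marquardt method. We also prove a matching bound: in every dimension $n\ge m$, no deterministic method with this pattern of evaluations has a higher order on the class of strongly monotone mappings with Lipschitz Jacobian. For any fixed finite degree of additional smoothness, the best order tends to $\rho_m$ as $n\to\infty$.

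**MSC:** 65H10; 90C30; 65Y20

**Keywords:** nonlinear equations; projection method; local error bound; order of convergence; lower bound

## 1 Introduction

Given a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $C\subset\mathbb R^n$, we study the constrained system

$$F(x)=0,\qquad x\in C. \tag{1.1}$$

Its solution set $S$ is assumed nonempty, and $\|\cdot\|$ is the Euclidean norm. For global convergence we assume that there are $x^*\in S$ and $\eta>0$ for which Minty's inequality

$$\langle F(y),y-x^*\rangle\ge0\quad\text{whenever }\operatorname{dist}(y,C)\le\eta \tag{1.2}$$

holds. A mapping that is monotone or pseudomonotone on $\mathbb R^n$ satisfies (1.2) with every $\eta$.

Solodov and Svaiter [1] combined a regularized Newton step with a projection onto a separating hyperplane. Their method converges globally for monotone equations, and superlinearly at a nonsingular solution. Zhou and Toh [2] replaced nonsingularity by a local error bound, and Wang and Wang [3] did so for the constrained problem. Zheng [4] then replaced monotonicity by Minty's inequality at every solution, and proved that $\operatorname{dist}(x^k,S)$ tends to zero with order $1.5$. Near the limit, an iteration of that method uses one Jacobian and two values of $F$.

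Levenberg-Marquardt methods are faster under a local error bound. The basic method is quadratically convergent [5], also with convex constraints [6]. For $C=\mathbb R^n$, Fan obtained order $3$ with one Jacobian and two function values [7], and order $m+1$ with $m$ function values [8]. These are the orders of the classical Traub-Shamanskii scheme at a nonsingular zero (see [9]), and they are the highest that we know under an error bound. Other recent work treats Hölderian error bounds [10], nonsmooth mappings [11], and global complexity under Minty's condition [12].

We determine the best order obtainable from one Jacobian and $m\ge2$ function values per iteration, when the Jacobian is Lipschitz continuous and $n\ge m$. It is the larger root

$$\rho_m=\frac{m+2+\sqrt{(m+2)^2-8}}2\quad\text{of}\quad\rho^2-(m+2)\rho+2=0, \tag{1.3}$$

which lies strictly between $m+1$ and $m+2$. In particular, $\rho_2=2+\sqrt2$.

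Our algorithm converges globally under (1.2) (Theorem 3.1). It has R-order at least $\rho_m$ if, near the limit, the Jacobian is Lipschitz continuous and an error bound holds on $C$ (Theorem 4.1). Solutions need not be isolated, and Jacobians need not be positive semidefinite. Theorem 5.1 shows that for $n\ge m$ no deterministic method does better, even with unlimited memory and arithmetic. We have not found the order $\rho_m$ or its optimality in the literature, even for nonsingular unconstrained systems.

The closest earlier idea is that of King [13] and Werner [14]; see also [15]. They predict the next point with the old Jacobian, evaluate the new Jacobian halfway to that point, and use the stored function value again. At a nonsingular zero of a sufficiently smooth mapping, this gives order $1+\sqrt2$ with one function value. We keep the prediction and the reuse, but evaluate the Jacobian at the predicted point itself. We also choose the regularization so that the gain survives constraints and nonisolated solutions.

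## 2 Preliminaries and algorithms

We write $\Pi_\Omega$ for the projection onto a nonempty closed convex set $\Omega$, and $N(x,\delta)$ for the closed ball with center $x$ and radius $\delta$. The following fact is standard.

**Lemma 2.1** *If $w\in\Omega$ and $x\in\mathbb R^n$, then $\|\Pi_\Omega(x)-w\|\le\|x-w\|$.*

For $G\in\mathbb R^{n\times n}$, $x,p\in\mathbb R^n$ and $\nu>0$, define

$$T(G;x,p,\nu)=\arg\min_{y\in C}\big\{\|F(x)+G(y-x)\|^2+\nu^2\|y-p\|^2\big\}. \tag{2.1}$$

The minimizer exists and is unique by strong convexity. For $p=x$, (2.1) is the constrained Levenberg-Marquardt subproblem of [6].

**Algorithm 2.1** Choose $x^0\in C$, an integer $m\ge2$ and $\eta>0$. Set $p^0=x^0$, $\mu_0=1$, $C_0=C$ and $k=0$. Stop whenever $F$ is found to vanish at a point of $C$.

*Step 1.* Put $f_k=\|F(x^k)\|$ and $\tau_k=\min_{i\le k}f_i$. Let $G_k=F'(p^k)$ if this derivative exists, and let $G_k$ be any matrix otherwise. Compute

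$$y^{k,1}=T(G_k;x^k,p^k,f_k/\mu_k). \tag{2.2}$$

For $i=1,\dots,m$, evaluate $F(y^{k,i})$ and compute

$$\nu_{k,i}=\|y^{k,i}-p^k\|+\|F(y^{k,i})\|,\qquad y^{k,i+1}=T(G_k;y^{k,i},y^{k,i},\nu_{k,i}). \tag{2.3}$$

*Step 2 (Newton step).* If

$$\|F(y^{k,m})\|\le\tfrac12\tau_k\quad\text{and}\quad\|y^{k,m}-x^k\|+\|y^{k,m}-p^k\|\le\tau_k^{1/2}, \tag{2.4}$$

set $x^{k+1}=y^{k,m}$, $p^{k+1}=y^{k,m+1}$, $\mu_{k+1}=\nu_{k,m}$, $C_{k+1}=C_k$, and go to Step 4.

*Step 3 (projection step).* Put $d^k=-F(x^k)/f_k$. Let $t_k$ be the largest $t\in\{\eta,\eta/2,\eta/4,\dots\}$ with

$$\|F(x^k+td^k)-F(x^k)\|\le\tfrac12f_k. \tag{2.5}$$

Put $w^k=x^k+t_kd^k$ and $H_k=\{x:\langle F(w^k),x-w^k\rangle\le0\}$. Set

$$C_{k+1}=C_k\cap H_k,\qquad x^{k+1}=p^{k+1}=\Pi_{C_{k+1}}(x^k),\qquad\mu_{k+1}=1.$$

*Step 4.* Increase $k$ by one and go to Step 1.

**Remark 2.1** An iteration ending with a Newton step uses one Jacobian and $m$ values of $F$, since $F(x^k)$ is already known. Near the limit, the distances of $x^k$, $p^k$ and $y^{k,1}$ from $S$ will be $O(f_k)$, $O(\mu_kf_k)$ and $O(f_k^2)$, respectively. Thus $y^{k,1}$ is as accurate as an ordinary Newton point. Because the Jacobian was taken at $p^k$, however, each step (2.3) gains a factor $\mu_kf_k$ instead of $f_k$.

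**Lemma 2.2** *Suppose that (1.2) holds with the parameter $\eta$ of Algorithm 2.1. Then the algorithm is well defined, $x^*\in C_k$ for all $k$, and every projection step satisfies*

$$\|x^{k+1}-x^k\|\ge t_k/2. \tag{2.6}$$

*Proof* Until the algorithm stops, all weights in (2.2) and (2.3) are positive. By continuity, (2.5) holds for small $t$. Since $x^k\in C$, we have $\operatorname{dist}(w^k,C)\le\eta$, so (1.2) gives $x^*\in H_k$. By induction, each $C_k$ is a closed convex set containing $x^*$.

Write $g=F(x^k)$ and $h=F(w^k)$. By (2.5), $h\ne0$ and

$$2\langle h,g\rangle\ge\|h\|^2+\tfrac34\|g\|^2\ge\|h\|\|g\|.$$

Hence $\operatorname{dist}(x^k,H_k)=t_k\langle h,g\rangle/(\|h\|\|g\|)\ge t_k/2$. As $x^{k+1}\in H_k$, (2.6) follows. □

## 3 Convergence analysis

If the algorithm stops, it has found a solution. In this section and the next we assume that it does not stop.

**Lemma 3.1** *Under the assumption of Lemma 2.2, the lengths $\|x^{k+1}-x^k\|$ of the Newton steps have a finite sum, and $\{\|x^k-w\|\}$ converges for every $w\in D:=\bigcap_kC_k$.*

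*Proof* Put $\theta_k=\tau_k^{1/2}$ at a Newton step and $\theta_k=0$ otherwise. The sequence $\{\tau_k\}$ is nonincreasing and is at least halved by each Newton step. Thus $\sum_k\theta_k<\infty$, and (2.4) gives the first claim. For $w\in D$, Lemma 2.1 and (2.4) give

$$\|x^{k+1}-w\|\le\|x^k-w\|+\theta_k.$$

Therefore $\|x^k-w\|+\sum_{i\ge k}\theta_i$ is nonincreasing, which proves the second claim. □

**Theorem 3.1** *Let $F$ be continuous and let (1.2) hold with the parameter $\eta$ of Algorithm 2.1. Then, for every $x^0\in C$, the sequence $\{x^k\}$ converges to a point of $S$.*

*Proof* Let $\mathcal P$ be the set of indices of the projection steps. If $\mathcal P$ is finite, then $\{x^k\}$ converges by Lemma 3.1 and $f_k\to0$ by (2.4). The limit belongs to $S$.

Let $\mathcal P$ be infinite. Since $x^*\in D$, the iterates are bounded, so the subsequence $\{x^{k+1}\}_{k\in\mathcal P}$ has an accumulation point $\bar x$. The sets $C_k$ are closed and nested, and $x^{k+1}\in C_{k+1}$ for $k\in\mathcal P$. Hence $\bar x\in D$, and Lemma 3.1 with $w=\bar x$ gives $x^k\to\bar x$.

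By (2.6), $t_k\to0$ along $\mathcal P$. For large $k\in\mathcal P$ the trial value $2t_k$ was therefore rejected, so

$$f_k<2\|F(x^k+2t_kd^k)-F(x^k)\|.$$

The right-hand side tends to zero by continuity at $\bar x$. Thus $F(\bar x)=0$. □

**Remark 3.1** Step 3 uses known tools. The separating hyperplane is that of [1]. Keeping the old half-spaces, so that one Minty point suffices, is a device of Ye and He [16].

**Remark 3.2** In [4], Minty's inequality is stated only for $y\in C$, but the proof applies it at trial points that may lie outside $C$. An assumption at such points is needed there too. Take $C=\mathbb R\times\{0\}$ and $F(x)=(0,x_1)$. Then $S=\{0\}$ and $\langle F(y),y\rangle=0$ on $C$. Start the algorithm of [4] at $(1,0)$ with $G_k=0$ and exact linear solves. Its first projection region is empty if its parameter $b$ is positive, and it never moves if $b=0$. This is why (1.2) includes points near $C$.

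## 4 Convergence rate

Throughout this section, $x^k\to\bar x\in S$. We assume that there are $\delta,c_1,L>0$ such that

$$c_1\operatorname{dist}(x,S)\le\|F(x)\|\quad\text{for all }x\in C\cap N(\bar x,\delta), \tag{4.1}$$

and that $F$ is differentiable on $N(\bar x,\delta)$ with

$$\|F'(x)-F'(y)\|\le L\|x-y\|\quad\text{for all }x,y\in N(\bar x,\delta). \tag{4.2}$$

Integrating along the segment from $x$ to $y$, we obtain, for $x,y,p\in N(\bar x,\delta)$,

$$\|F(y)-F(x)-F'(p)(y-x)\|\le L\big(\|x-p\|+\|y-x\|\big)\|y-x\|. \tag{4.3}$$

The constants in the $O$-terms below are independent of $k$ and of the points and weights involved. The first lemma concerns the steps (2.3), and the second concerns (2.2).

**Lemma 4.1** *There is $K\ge1/c_1$ with the following property. Let $x\in C$ and $p$ be sufficiently close to $\bar x$, with $f:=\|F(x)\|>0$. Put $\nu=\|x-p\|+f$ and $y=T(F'(p);x,x,\nu)$. Then*

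$$\|y-x\|\le Kf,\qquad\|F(y)\|\le K\nu f,\qquad\operatorname{dist}(y,S)\le K\nu f.$$

*Proof* Let $\hat x$ be a point of $S$ nearest to $x$. By (4.1), $\|\hat x-x\|\le f/c_1$, so $\hat x\in N(\bar x,\delta)$. By (4.3),

$$\|F(x)+F'(p)(\hat x-x)\|=O(\nu f).$$

Thus the objective in (2.1) is $O(\nu^2f^2)$ at $\hat x$, and hence also at $y$. Its two terms give

$$\|y-x\|=O(f),\qquad\|F(x)+F'(p)(y-x)\|=O(\nu f).$$

In particular, $y\in C\cap N(\bar x,\delta)$. Now (4.3) gives $\|F(y)\|=O(\nu f)$, and (4.1) gives the last estimate. □

**Lemma 4.2** *Let $x\in C$ be sufficiently close to $\bar x$, with $f:=\|F(x)\|>0$. Suppose that $p$ and $\mu$ satisfy*

$$f\le\mu\le1,\qquad\|p-x\|\le Kf,\qquad\operatorname{dist}(p,S)\le K\mu f. \tag{4.4}$$

*Then $y=T(F'(p);x,p,f/\mu)$ satisfies $\|y-p\|=O(\mu f)$ and $\|F(y)\|=O(f^2)$.*

*Proof* Let $\hat p$ be a point of $S$ nearest to $p$. Then $\|\hat p-x\|\le2Kf$, so $p,\hat p\in N(\bar x,\delta)$. By (4.3) and (4.4),

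$$\|F(x)+F'(p)(\hat p-x)\|\le6LK^2f^2,\qquad\frac f\mu\|\hat p-p\|\le Kf^2.$$

The minimum in (2.1) is therefore $O(f^4)$, which gives

$$\|y-p\|=O(\mu f),\qquad\|F(x)+F'(p)(y-x)\|=O(f^2).$$

It follows that $\|y-x\|=O(f)$. A second use of (4.3) gives $\|F(y)\|=O(f^2)$. □

**Lemma 4.3** *There is $c\ge1$ such that, for all large $k$, iteration $k$ ends with a Newton step, $\mu_k\le1$, and*

$$f_{k+1}\le c\,f_k^{m+1}\mu_k^{m-1},\qquad\mu_{k+1}\le c\,f_k\mu_k,\qquad\|x^{k+1}-x^k\|\le c\,f_k. \tag{4.5}$$

*Proof* We first check that $(x^k,p^k,\mu_k)$ satisfies (4.4) for all large $k$. Note that $f_k\to0$ and $\tau_k\to0$. After a projection step, $p^k=x^k$ and $\mu_k=1$, so (4.4) follows from (4.1). After a Newton step, (2.4) gives $\|x^k-p^{k-1}\|\le\tau_{k-1}^{1/2}$. Hence $p^{k-1}$ is close to $\bar x$, and

$$\mu_k=\|x^k-p^{k-1}\|+f_k\in[f_k,1],\qquad p^k=T(F'(p^{k-1});x^k,x^k,\mu_k).$$

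In this case (4.4) follows from Lemma 4.1. In particular, $p^k\to\bar x$ and $G_k=F'(p^k)$ for large $k$.

We claim that, for $i=1,\dots,m$,

$$\|y^{k,i}-p^k\|=O(\mu_kf_k),\qquad\|F(y^{k,i})\|=O\big(f_k^2(\mu_kf_k)^{i-1}\big),\qquad\nu_{k,i}=O(\mu_kf_k). \tag{4.6}$$

The third estimate follows from the first two, because $f_k\le\mu_k\le1$. For $i=1$, the first two are Lemma 4.2. If (4.6) holds for some $i<m$, then Lemma 4.1 with $x=y^{k,i}$ and $p=p^k$ gives

$$\|y^{k,i+1}-y^{k,i}\|\le K\|F(y^{k,i})\|,\qquad\|F(y^{k,i+1})\|\le K\nu_{k,i}\|F(y^{k,i})\|.$$

Thus (4.6) holds for $i+1$.

By (4.4) and (4.6), the left-hand sides in (2.4) are $O(f_k^2)$ and $O(f_k)$. So (2.4) holds at every large $k$ with $f_k=\tau_k$. There are arbitrarily large indices with this property, since $0<f_k\to0$. Moreover, a Newton step gives $f_{k+1}=\tau_{k+1}$. Hence all steps from some index on are Newton steps. Finally, (4.5) follows from (4.4) and (4.6) with $i=m$. □

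**Theorem 4.1** *Suppose that the iterates of Algorithm 2.1 converge to $\bar x\in S$, as they do under the assumptions of Theorem 3.1, and that (4.1) and (4.2) hold. Then:*

1. *every sufficiently late iteration uses one Jacobian and $m$ values of $F$;*
2. *$\|x^{k+1}-\bar x\|=o(\|x^k-\bar x\|^{m+1})$ and $\operatorname{dist}(x^{k+1},S)=o(\operatorname{dist}(x^k,S)^{m+1})$;*
3. *the R-order is at least $\rho_m$: there is $c_0>0$ such that*

$$\|x^k-\bar x\|\le\exp(-c_0\rho_m^k)\quad\text{for all large }k.$$

*Proof* Part 1 follows from Lemma 4.3 and Remark 2.1.

For large $k$ we have $f_{k+1}\le f_k/2$. Summing the last estimate in (4.5) gives $\|x^k-\bar x\|\le2cf_k$. Since $F$ is Lipschitz continuous near $\bar x$, we also have $f_k=O(\operatorname{dist}(x^k,S))$. Thus $f_k$, $\operatorname{dist}(x^k,S)$ and $\|x^k-\bar x\|$ are within constant factors of one another. The second estimate in (4.5) gives $\mu_k\to0$. As $m\ge2$, the first estimate proves part 2.

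Put $a_k=-\ln(cf_k)$ and $b_k=-\ln(c\mu_k)$. Both tend to $+\infty$. Since $c\ge1$, (4.5) gives, componentwise,

$$\begin{pmatrix}a_{k+1}\\b_{k+1}\end{pmatrix}\ge\begin{pmatrix}m+1&m-1\\1&1\end{pmatrix}\begin{pmatrix}a_k\\b_k\end{pmatrix}.$$

By (1.3), this positive matrix has the eigenvector $(\rho_m-1,1)^T$ with eigenvalue $\rho_m$. Choose a large $k_0$ with $a_{k_0}\ge\rho_m-1$ and $b_{k_0}\ge1$. By induction, $a_k\ge(\rho_m-1)\rho_m^{k-k_0}$ and $b_k\ge\rho_m^{k-k_0}$ for $k\ge k_0$. Since $\|x^k-\bar x\|\le2e^{-a_k}$, part 3 follows. □

**Remark 4.1** For $m=2$, Theorem 4.1 raises the order in [4, Theorem 4.1] from $1.5$ to Q-order $3$ and R-order $2+\sqrt2$, with the same evaluations per iteration. The error bound is needed only on $C$. Condition (4.2) is the one used in [4] to motivate its hypothesis on $G_k$. Read literally, that hypothesis forces $F'$ to be constant near $\bar x$, so it also implies (4.2).

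## 5 Optimality of the rate

In this section $C=\mathbb R^n$. For an integer $r\ge2$, put $\|g\|_r=\max_{0\le i\le r}\sup_x\|D^ig(x)\|$ and

$$\mathcal F_r=\{F\in C^r(\mathbb R^n,\mathbb R^n):\|F-I\|_r\le1/2\},$$

where $I$ is the identity mapping. Each $F\in\mathcal F_r$ is strongly monotone with modulus $1/2$. It has a unique zero $x^*$ and satisfies (1.2), (4.1) and (4.2).

By a *method* we mean a deterministic rule that issues an infinite sequence of requests. Request $j\ge1$ names a point $q_j$ and asks for either $F(q_j)$ or $F'(q_j)$. With each Jacobian request, the method announces its next iterate $x^k$. Requests and iterates may depend in any way on all earlier answers.

A method is *of type $m$* on $\mathcal F_r$ if, for every $F\in\mathcal F_r$, its requests eventually repeat the pattern of one Jacobian followed by $m$ values. A method that stops, or uses fewer values, can be padded with dummy requests. By Theorems 3.1 and 4.1, Algorithm 2.1 is of type $m$ and has R-order at least $\rho_m$ on $\mathcal F_r$.

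We construct a difficult mapping by successive perturbations that preserve all earlier answers. This technique, and the use of orthogonal directions below, are classical; see Brent, Winograd and Wolfe [17] and Nemirovsky and Yudin [18]. For maximal orders of stationary iterations, see Woźniakowski [19].

Call a smooth function $h:\mathbb R^n\to\mathbb R$ *invisible* to request $l$ if $h(q_l)=0$ in the case of a value request, and $\nabla h(q_l)=0$ in the case of a Jacobian request. Start with $F_0=I$, $z_0=0$ and $\varepsilon_0=1$. After seeing request $j$, we choose $\varepsilon_j>0$, a unit vector $v_j$ and a smooth function $h_j$. We set

$$z_j=z_{j-1}+\varepsilon_jv_j,\qquad F_j(x)=F_{j-1}(x)-h_j(x)F_{j-1}(z_j),$$

and answer the request using $F_j$. The choices will satisfy the following conditions.

(i) $\varepsilon_j\le\varepsilon_{j-1}/10$ and $\langle v_j,z_{j-1}-q_j\rangle\ge0$. If an iterate $x^k$ is announced with request $j$, then also $\langle v_j,z_{j-1}-x^k\rangle\ge0$.

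(ii) $h_j(z_j)=1$, and $h_j$ is invisible to requests $1,\dots,j-1$.

(iii) $\varepsilon_j\|h_j\|_r\le2^{-j-2}$.

Condition (i) gives $\|z_l-q_l\|\ge\varepsilon_l$ and $\|z_j-z_l\|\le\varepsilon_l/9$ for $j\ge l$. Hence

$$\|z_j-q_l\|>\varepsilon_l/2\quad\text{for }1\le l\le j. \tag{5.1}$$

**Lemma 5.1** *If (i)-(iii) hold at every step, then all $F_j$ belong to $\mathcal F_r$ and converge to some $F\in\mathcal F_r$ that gives the same answers. If $x^k$ is announced with request $j$, then the zero $x^*$ of $F$ satisfies $\|x^k-x^*\|\ge\varepsilon_j/2$.*

*Proof* By (ii), $F_j(z_j)=0$. If $F_{j-1}\in\mathcal F_r$, then $\|F_{j-1}(z_j)\|\le2\varepsilon_j$, so (iii) gives $\|F_j-F_{j-1}\|_r\le2^{-j-1}$. These bounds sum to $1/2$. By induction all $F_j$ lie in $\mathcal F_r$, and $\|F_j-F\|_r\to0$ for some $F\in\mathcal F_r$. Its zero is $x^*=\lim z_j$. By (ii), later perturbations change no earlier answer. Finally, (i) gives $\|x^k-z_j\|\ge\varepsilon_j$ and $\|x^*-z_j\|\le\varepsilon_j/9$. □

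**Theorem 5.1** *Let $m\ge2$, $r\ge2$ and $\rho>\rho_m$. There is $n_0=n_0(m,r,\rho)$ with the following property. Suppose that either*

*(a) $r=2$ and $n\ge m$, or*

*(b) $n\ge n_0$.*

*Then, for every method of type $m$ on $\mathcal F_r$, there are $F\in\mathcal F_r$ and $\Lambda>0$ such that*

$$\|x^k-x^*\|\ge\tfrac12\exp(-\Lambda\rho^k)\quad\text{for all large }k. \tag{5.2}$$

*Consequently, if $n\ge m$, no method of type $m$ has an R-order greater than $\rho_m$ on the class $\mathcal F_2$. For each fixed $r$, the best R-order on $\mathcal F_r$ tends to $\rho_m$ as $n\to\infty$.*

*Proof* **Parameters.** Put $\sigma_0=1$ and $\sigma_i=\rho-(m+1-i)(1+\gamma)$ for $1\le i\le m+1$. Choose $\gamma\in(0,0.4]$ so small that

$$\sigma_1\ge2\sigma_m/\rho+\gamma. \tag{5.3}$$

This is possible because, for $\gamma=0$, strict inequality in (5.3) is equivalent to $\rho^2-(m+2)\rho+2>0$. Since $\rho>3.4$, we have $\sigma_m\ge\max\{2,\rho/2\}$. It follows that $\sigma_i-\sigma_{i-1}\ge\gamma$ for $1\le i\le m+1$. Fix an integer $W\ge1$ with $r\rho^{-W}\le\gamma/2$, and put $M=(W+1)(m+1)$ and $n_0=2M+2$.

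**Cutoffs.** Fix a smooth function $\chi$ equal to $1$ for $\|x\|\le1/2$ and to $0$ for $\|x\|\ge1$. At request $j$, write $\chi_R(x)=\chi((x-z_j)/R)$. For $R\le1$ we have $\|\chi_R\|_r=O(R^{-r})$. Here and below, the constants depend only on $\chi$ and $r$. For any point $u$, at least one of $\chi_R$ and $\chi_{R/2}$ has zero gradient at $u$. We denote such a function by $\chi_R^u$.

Since $n\ge2$, a unit vector as in (i) always exists: take it orthogonal to $z_{j-1}-q_j$ and choose its sign. By (5.1), conditions (i)-(iii) then hold with $h_j=\chi_{\varepsilon_{j-1}/2}$ and any sufficiently small $\varepsilon_j$. Call this a *free move*.

**Stages.** A *stage* starts with a Jacobian request and lasts as long as the requests follow the pattern of one Jacobian and $m$ values. A Jacobian request that does not continue a stage starts a new one. We make a free move at the first request of each stage and at every request outside the stages.

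Within a stage, label the Jacobian request of round $k=0,1,\dots$ by $(k,0)$, and denote its point by $u^k$. Label the following value requests by $(k,1),\dots,(k,m)$, and identify $(k,m+1)$ with $(k+1,0)$. For all integers $k$, define

$$\omega_k=\exp(-\Lambda\rho^k),\qquad\beta_k=\omega_k^{\sigma_m}.$$

Apart from one modification in case (b), we use $\varepsilon_{k,i}=\omega_k^{\sigma_i}$. This is consistent because $\sigma_{m+1}=\rho$. Thus $\varepsilon_{k,0}=\omega_k$, $\varepsilon_{k,m}=\beta_k$, and by (5.3),

$$\varepsilon_{k,1}\le\omega_k^\gamma\beta_{k-1}^2,\qquad\varepsilon_{k,i}=\omega_k^{1+\gamma}\varepsilon_{k,i-1}\quad(2\le i\le m+1). \tag{5.4}$$

If the stage starts at request $j_0$, take its parameter $\Lambda$ so large that $\omega_0$ is admissible for the free move, $\omega_{-W}\le\varepsilon_{j_0-1}$, and $\omega_0^\gamma\le1/10$. The lengths then decrease as required in (i). For each request $j=(k,i)$ with $1\le i\le m+1$, we shall construct $h_j$ satisfying (ii) and

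$$\varepsilon_j\|h_j\|_r=O(\omega_k^{\gamma/2}). \tag{5.5}$$

Since $j\le j_0+(m+1)(k+1)$ and $\rho^k\ge k+1$, this gives (iii) throughout the stage if $\Lambda$ is large enough.

**Case (a).** At a value request $j=(k,i)$, take $v_j$ orthogonal to $q_{k,l}-q_{k,i}$ for $1\le l<i$. These are at most $m-1<n$ conditions. Choose the sign of $v_j$ to satisfy (i). The affine function

$$\ell_j(x)=\langle v_j,x-q_j\rangle \tag{5.6}$$

then vanishes at $q_{k,1},\dots,q_{k,i}$, and $\ell_j(z_j)\ge\varepsilon_j$. At a Jacobian request, take any $v_j$ satisfying (i).

For $j=(k,1)$, let $h_j=\chi_R^{u^k}$ with $R=\beta_{k-1}/2$. Its gradient vanishes at $u^k$. Every request $l$ before $(k,0)$ has $\varepsilon_l\ge\beta_{k-1}$, so by (5.1) its point lies outside the support of $h_j$. Thus (ii) holds. Also $\|h_j\|_2=O(\beta_{k-1}^{-2})$, and (5.4) gives (5.5).

For $j=(k,i)$ with $i\ge2$, we have $\ell_{j-1}(z_j)\ge\varepsilon_{j-1}/2$. Let

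$$h_j=\chi_R\,\ell_{j-1}/\ell_{j-1}(z_j),\qquad R=\omega_k/2.$$

By (5.1), its support avoids the points of all requests up to and including $(k,0)$. The factor $\ell_{j-1}$ vanishes at the remaining earlier points, so (ii) holds. On the support, $\ell_{j-1}/\ell_{j-1}(z_j)$ is bounded in absolute value by $2\omega_k/\varepsilon_{j-1}$, and its gradient has norm at most $2/\varepsilon_{j-1}$. Hence $\|h_j\|_2=O(1/(\omega_k\varepsilon_{j-1}))$, and (5.4) gives (5.5).

**Case (b).** At every request, including the free moves, take $v_j$ orthogonal to the following vectors, whenever they are defined:

- $q_l-z_{j-1}$ for $j-M<l\le j$;
- $v_l$ for $j-M\le l<j$;
- the difference between $z_{j-1}$ and the iterate announced with request $j$.

These are at most $2M+1<n$ conditions, and they imply the sign conditions in (i). With $\ell_j$ as in (5.6),

$$\ell_j(q_l)=0\quad(j-M<l\le j),\qquad\ell_j(z_l)=\varepsilon_j\quad(j\le l\le j+M). \tag{5.7}$$

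Fix $j=(k,i)$ with $1\le i\le m+1$. Call an earlier request *recent* if it belongs to one of the rounds $k-W,\dots,k$ of the current stage. We take

$$h_j=\chi_R^{u^k}P/P(z_j),\qquad R=\omega_{k-W}/2.$$

Here $P$ will be a polynomial of degree at most three in at most three functions $\ell_l$ from rounds $k-1$ and $k$, with coefficients $O(1)$. It will have the following properties:

- $P=0$ at the recent value requests;
- $\nabla P=0$ at the recent Jacobian requests, and $P=0$ at all of them except possibly $(k,0)$;
- $\varepsilon_j/|P(z_j)|=O(\omega_k^\gamma)$.

By (5.1), the support of $h_j$ avoids all earlier requests that are not recent. The first two properties therefore give (ii). On the support, the functions $\ell_l$ involved are bounded by $1$, so

$$\|\chi_R^{u^k}P\|_r=O(\omega_{k-W}^{-r})=O(\omega_k^{-\gamma/2}).$$

The third property then gives (5.5). It remains to find $P$.

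For $i\ge2$, take $P=\ell_{k,i-1}\ell_{k,0}$, except as specified below. It has the three properties by (5.7) and (5.4). For $(k,i)=(0,1)$, take $P=1$.

Now let $i=1$ and $k\ge1$. Write

$$a=\ell_{k-1,0},\qquad b=\ell_{k-1,m},\qquad\alpha=\omega_{k-1},\qquad\beta=\beta_{k-1}.$$

Then $a(z_j)=\alpha$, $b(z_j)=\beta$, and $\beta\le\alpha^2$ because $\sigma_m\ge2$. The function $b$ vanishes at all recent requests before $(k,0)$, and $a$ vanishes at the Jacobian requests among them. Define $\xi$ and $\theta$ by $a(u^k)=\xi\alpha$ and $b(u^k)=\theta\beta$.

Suppose first that $|\xi-1|\le1/10$ and $|\theta-1|\le1/5$. Take

$$P=b^2-2\theta\beta\,b\left[1-\left(1-\frac a{\xi\alpha}\right)^2\right].$$

Its coefficients are $O(1)$, since $\beta\le\alpha^2$. It vanishes where $b=0$, and its gradient vanishes where $a=b=0$ and at $u^k$. At $z_j$ the bracket is at least $80/81$, so $|P(z_j)|\ge\beta^2/2$. The third property follows from (5.4).

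In the remaining cases, put

$$Q=\frac{a(a-\xi\alpha)}{1+|\xi|}\quad\text{if }|\xi-1|>\tfrac1{10},\qquad Q=\frac{\xi b-\theta(\beta/\alpha)a}{1+|\theta|}\quad\text{if }|\xi-1|\le\tfrac1{10},\ |\theta-1|>\tfrac15.$$

This polynomial has coefficients $O(1)$ and vanishes at all recent Jacobian requests, including $(k,0)$. Where $a=\alpha$ and $b=\beta$, its absolute value is, respectively,

$$\alpha^2\frac{|1-\xi|}{1+|\xi|}\quad\text{or}\quad\beta\frac{|\xi-\theta|}{1+|\theta|}.$$

Both are at least $\beta/22$. In this round we replace $\varepsilon_{k,1}$ by $\omega_k^{1+\gamma}\beta$ and keep all other lengths. By (5.3),

$$\varepsilon_{k,1}=\omega_k^\gamma\beta\,\varepsilon_{k,0},\qquad\varepsilon_{k,2}\le\omega_k^\gamma\beta\,\varepsilon_{k,1}, \tag{5.8}$$

so (i) remains valid. Since $m\ge2$, we still have $\varepsilon_{k,m}=\beta_k$. For $i=1$ and $i=2$, take $P=\ell_{k,i-1}Q$. The first factor vanishes at all recent requests, and the second at all recent Jacobian requests. Moreover, $|P(z_j)|\ge\varepsilon_{k,i-1}\beta/22$. With (5.8), this gives the three properties.

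**Conclusion.** In both cases, Lemma 5.1 provides $F\in\mathcal F_r$ on which the method makes exactly the requests used in the construction. Since the method is of type $m$, some stage never ends. The iterate announced in round $k$ of that stage is at distance at least $\omega_k/2$ from $x^*$, and its index in the whole run is at least $k$. This proves (5.2). The last two assertions follow because $\rho>\rho_m$ is arbitrary and Algorithm 2.1 attains $\rho_m$. □

**Remark 5.1** Some restriction on the dimension is necessary. For a smooth scalar equation, Ostrowski's method [20] has order $4$ with two function values and one derivative. Theorem 5.1 makes no claim about $n<m$ or about randomized methods.

## 6 Example and comparison

We report no numerical experiments. The following example illustrates the hypotheses of Theorems 3.1 and 4.1.

**Example** Let $C=\{x\in\mathbb R^2:x_2\ge0\}$ and $F(x)=\big((2+\sin x_2)x_1,\,0\big)$. Then $S=\{0\}\times[0,\infty)$ and $\langle F(y),y\rangle\ge0$ for all $y$. Condition (4.2) holds on every ball, and $\|F(x)\|\ge|x_1|=\operatorname{dist}(x,S)$ on $C$. Both theorems therefore apply from every starting point in $C$. No solution is isolated and every Jacobian is singular. The Jacobian is not positive semidefinite where $x_1\cos x_2\ne0$. The error bound on a full neighborhood, as required in [4], fails at the origin.

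Table 1 compares the proved orders.

**Table 1 Orders under a local error bound, with one Jacobian and $m$ function values per iteration**

| Method | Constraints | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| Zheng [4] | convex | 1.5 | – | – |
| Fan [7, 8] | none | 3 | 4 | 5 |
| Algorithm 2.1 (R-order) | convex | $2+\sqrt2\approx3.41$ | $(5+\sqrt{17})/2\approx4.56$ | $3+\sqrt7\approx5.65$ |

The comparison counts evaluations only. An iteration of Algorithm 2.1 solves $m+1$ problems (2.1), which are linear systems when $C=\mathbb R^n$. An iteration of [4] needs one linear system and one projection.
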